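\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MCerr}{\textnormal{MC-Err}}
\newcommand{\Mov}{\textnormal{Mov-Regret}}
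\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{A Tight Black-Box Reduction between Online Learning and Multicalibration, and a Characterization of Multicalibratable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farina and Perdomo showed that a no-regret learner for a class of tests $\cH$ yields a forecaster whose online multicalibration error is at most the regret. Their hypothesis is not necessary, and it fails for tests as simple as comparing the forecast with a model. We prove the same conclusion from a weaker learner, which may move each query point and pays the distance moved. We also prove a black-box converse. For every $\cH$, every dimension and every horizon $T$, the minimax regret $M_T$ of such learners determines the minimax error for $\cH$ together with one fixed extra test: this error lies between $M_T/3$ and $M_T+2\sqrt T$. Both reductions are efficient.

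Our second main result uses no extra test. We define a scale-sensitive dimension and show that an arbitrary bounded class admits online multicalibration if and only if this dimension is finite at every scale. As an application of the reduction, we determine up to logarithmic factors the minimax error against bettors who trade on the sign of their disagreement with the forecast. If their models have sequential fat-shattering dimension $\Theta(\alpha^{-\kappa})$, the error is $\widetilde\Theta(T^{(\kappa+1)/(\kappa+2)})$ for $\kappa\le2$ and $\widetilde\Theta(T^{1-1/(2\kappa)})$ for $\kappa\ge2$. Every ordinary learner for these tests has linear regret.
\end{abstract}

\tableofcontents

\section{Introduction}

A multicalibrated forecaster makes errors that no test in a given class can detect \cite{HKRR18}. Suitable classes of tests give outcome indistinguishability \cite{DKRRY21}, omniprediction \cite{GKRSW22}, and low regret for decision makers who best respond to the forecasts \cite{NRRX23,FP26}. In these applications the tests depend on the forecast itself, often discontinuously.

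To our knowledge, the most general black-box reduction for the online problem is that of Farina and Perdomo \cite{FP26}. They combine a no-regret learner over the tests with a solver for expected variational inequalities (EVIs), and they show that a forecaster can in turn solve EVIs. This accounts for the solver, but it leaves the status of the learner open. In fact the learner is not necessary. In the learning problem, an adversary chooses the exact point at which the tests are evaluated. In the forecasting problem, that point is the forecast, which the forecaster can shift slightly at little cost.

For online classification, the corresponding issue is settled by the Littlestone dimension \cite{Lit88}. We ask for a similarly complete account of multicalibration.
\begin{enumerate}[label={(Q\arabic*)}]
\item\label{q1} Which online learning problem is \emph{equivalent} to multicalibration, under black-box reductions that preserve rates?
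\item\label{q2} For which classes of tests is online multicalibration possible at all?
\end{enumerate}

Our answer to \ref{q1} is online learning with \emph{movable queries}. The reduction from this problem contains the theorem of \cite{FP26} as the case in which no query is moved. Unlike that theorem, it is tight for every class once a single test is added. Our answer to \ref{q2} is a dimension defined by a Littlestone-type recursion on the convex hull of the tests.

\subsection{Background: Forecasting and Learning with Movable Queries}

Let $\cX$ be a set of contexts and $\cY\subset\R^d$ a compact convex set of outcomes. Norms on $\R^d$ are Euclidean. After scaling, $\cY$ has diameter at most $1$, and a \emph{test} is a function $h:\cX\times\cY\to\R^d$ with $\|h\|_\infty\coloneqq\sup_{x,p}\|h(x,p)\|\le1$. Classes of tests are nonempty. Algorithms know the horizon $T$ and are deterministic functions of the history. Like those of \cite{FP26}, they output finitely supported distributions. We denote the set of these by $\Delta(\cY)$ and write $h(x,\mu)\coloneqq\E_{p\sim\mu}h(x,p)$.

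\begin{definition}[Online Multicalibration]
In round $t$, the forecaster sees $x_t\in\cX$, outputs $\cD_t\in\Delta(\cY)$, and then sees $y_t\in\cY$. Its error on a test $h$ is
\[
\MCerr_T(h)\coloneqq\sum_{t=1}^T\E_{p\sim\cD_t}\big[h(x_t,p)^\top(y_t-p)\big].
\]
Let $V_T(\cH)$ be the minimax value of $\sup_{h\in\cH}\MCerr_T(h)$. We call $\cH$ \emph{multicalibratable} if $\limsup_T V_T(\cH)/T\le0$.
\end{definition}

\begin{definition}[Online Learning with Movable Queries]\label{def:mov}
In round $t$, the learner sees a context $x_t$ and a query $q_t\in\cY$. It outputs a prediction $g_t\in\R^d$ and a move $\mu_t\in\Delta(\cY)$, and then sees $y_t\in\cY$. Its regret to a test $h$ is
\begin{equation}\label{eq:mov}
\Mov_T(h)\coloneqq\sum_{t=1}^T\Big[\big(h(x_t,\mu_t)-g_t\big)^\top(y_t-q_t)+c_t\Big],
\qquad c_t\coloneqq\E_{p\sim\mu_t}\|p-q_t\|.
\end{equation}
Predictions are bounded in norm by some finite $G$, which may depend on the learner and on $T$. Let $M_T(\cH)$ be the minimax value of $\sup_{h\in\cH}\Mov_T(h)$. Let $R_T(\cH)$ be the same value for \emph{ordinary} learners, for which $\mu_t$ is always the point mass at $q_t$.
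\end{definition}

Thus $R_T$ is the usual external regret for linear losses, and $0\le M_T\le R_T$. A move changes only the point at which the comparator is evaluated. It does not change the gain vector $y_t-q_t$.

\paragraph{The Farina--Perdomo reduction.}
A distribution $\pi\in\Delta(\cY)$ solves the EVI of an operator $S:\cY\to\R^d$ to error $\eps$ if $\E_{q\sim\pi}[S(q)^\top(y-q)]\le\eps$ for all $y\in\cY$. For bounded $S$, such a $\pi$ can be computed efficiently under standard oracle access to $\cY$ \cite{ZAT25}.

\begin{theorem}[{\cite[Theorem 4]{FP26}}]\label{thm:fp}
Suppose a learner selects $h_t\in\cH$, the forecast $\cD_t$ solves the EVI of $h_t(x_t,\cdot)$ to error $\eps_t$, and the learner receives the loss $h\mapsto-\E_{p\sim\cD_t}[h(x_t,p)^\top(y_t-p)]$. Then $\MCerr_T(h)$ is at most the learner's regret to $h$ plus $\sum_t\eps_t$.
\end{theorem}

No worst-case regret bound for these losses is smaller than $R_T(\cH)$, since they include the losses in which $\cD_t$ is a point mass.

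\subsection{Contributions and Techniques}

\paragraph{A Tight Reduction.}
Suppose the context also carries a reference forecast $a\in\cY$, which the tests in $\cH$ ignore. The \emph{anchor test} is the unit vector pointing from the forecast to the reference:
\[
u((x,a),p)\coloneqq\frac{a-p}{\|a-p\|}\quad\text{for }p\ne a,\qquad u((x,a),a)\coloneqq0.
\]

\begin{theorem}[Summary of Section~\ref{sec:red}]\label{thm:summary}
For every class $\cH$, every dimension $d$ and every horizon $T$,
\[
V_T(\cH)\le M_T(\cH),\qquad\qquad \tfrac13M_T(\cH)\le V_T(\cH\cup\{u\})\le M_T(\cH)+2\sqrt T.
\]
Each inequality is given by an efficient black-box reduction.
\end{theorem}

Adding a test increases minimax regret by only $O(\sqrt T)$. Theorem~\ref{thm:summary} shows that every general upper bound on $V_T$ with this property is at least $M_T/3-O(\sqrt T)$. In this sense no further weakening of the learner can improve the reduction.

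If only sublinear error is at stake, the context need not be enlarged. Let
\[
\cL\coloneqq\{(x,p)\mapsto v-p:\ v\in\cY\}.
\]
These affine tests are passed by every smoothly calibrated forecaster. We show that $\cH\cup\cL$ is multicalibratable if and only if $M_T(\cH)=o(T)$ (Theorem~\ref{thm:equiv}).

\paragraph{A Characterization for Every Class.}
We define the \emph{challenge dimension} $\dim_\gamma(\cH)$ and prove that
\[
V_T(\cH)\ge\gamma T\ \text{ for }T\le\dim_\gamma(\cH),\qquad\qquad V_T(\cH)\le\gamma T+2\dim_\gamma(\cH)\ \text{ for all }T.
\]
This is Theorem~\ref{thm:dim}. It adds no test and assumes nothing beyond boundedness. The upper bound combines a regularizer built from the dimension with a regularized form of the EVI. This forecaster is information-theoretic, and we make no claim about its running time.

\paragraph{Optimal Rates beyond Online Learnability.}
In Section~\ref{sec:app} we show that for piecewise Lipschitz tests, adding a fixed noise to each query is optimal up to a polynomial. For general tests it is not: the moves may have to depend on the history. We then determine the minimax error for the tests $\sign(f(x)+a-p)$, where $f$ ranges over an arbitrary class of models and $a$ is an offset. For a Hilbert ball of models the error is $\widetilde\Theta(T^{3/4})$, whereas $R_T\ge T/4$.

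\subsection{Related Work}

\paragraph{Multicalibration.}
The closest work is \cite{FP26}, which is modeled on \cite{GGM08} and uses the EVIs of \cite{FH21,ZAT25}. Our forward reduction extends its short argument. Earlier reductions for scalar outcomes \cite{GJRR24,HLSS25} use an ordinary online learner for a class of functions of the context. Other recent work concerns instance-adaptive rates \cite{HMRZ26} and batch algorithms with an ERM oracle \cite{Oko26}. We are not aware of an earlier necessary and sufficient condition for arbitrary forecast-dependent tests.

Our converses borrow devices from lower bounds for specific problems. Collina, Lu, Noarov and Roth \cite{CLNR26} penalize forecasts that overshoot or undershoot a mean revealed in the context, and the anchor test is a vector form of their groups. Ji and Gu \cite{JG26} use an affine test as a quadratic penalty. Deriving regret by adding the errors of two tests is the method of loss outcome indistinguishability \cite{GHKRW23}.

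\paragraph{Online Learning.}
Linking copies of a learner by gradient steps comes from online boosting \cite{BCHM20}. Random rounding of forecasts is classical \cite{KF08}, and smoothed inputs are known to make thresholds learnable \cite{HRS21}. In Definition~\ref{def:mov} the learner chooses the perturbation, may adapt it to the past, and pays for it. We rely on the sequential complexities of \cite{RST15}. A dimension for supervised online learning with general losses appears in \cite{RaST25}.

\paragraph{Approachability and Convex Geometry.}
Approachability and regret minimization reduce to each other \cite{ABH11}, although those reductions need not preserve rates \cite{DMMSS25}. Martingale convergence governs when Blackwell's one-shot condition suffices in a Banach space \cite{RST11}. Our dimension instead decides each individual multicalibration game. Forming a convex function from the distances to a chain of derived sets is an idea from renorming theory \cite{Lan95,Raj15}, and the link between renorming and regret is developed in \cite{SST11}. Our minimax step resembles exploration by optimization \cite{LG21}.

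\section{A Tight Reduction between Learning and Multicalibration}\label{sec:red}

We repeatedly use the following guarantee.

\begin{fact}[\cite{Zin03}]\label{fact:ogd}
Run projected gradient ascent for $N$ steps on a closed convex subset of a Hilbert space, with linear gains of norm at most $G$ and step size $D/(G\sqrt N)$. Its regret to each point of the set within distance $D$ of the initial point is at most $DG\sqrt N$.
\end{fact}

\subsection{Reducing Multicalibration to Learning with Movable Queries}

The plan is to solve an EVI for the learner's predictions and then to forecast the moved points. An EVI solver evaluates its operator at many queries, while the learner of Definition~\ref{def:mov} answers one query per round. There are two ways to reconcile these.

The first keeps the interface of \cite{FP26}. A \emph{batch} learner sees $x_t$ and commits to maps $q\mapsto g_t(q)$ and $q\mapsto\mu_t(q)$. It then receives $\pi_t\in\Delta(\cY)$ and $y_t$, and the $t$th summand of \eqref{eq:mov} is averaged over $q\sim\pi_t$. The second, Algorithm~\ref{alg:red}, assigns each query of the solver to its own copy of the learner.

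\begin{algorithm}[t]
\caption{From learning with movable queries to multicalibration}\label{alg:red}
\DontPrintSemicolon
\KwData{Copies $\cA^1,\dots,\cA^N$ of a learner whose predictions have norm at most $G$}
\For{$t=1,\dots,T$}{
Receive $x_t$ and pick any $q_t^1\in\cY$\;
\For{$k=1,\dots,N$}{
Give $(x_t,q_t^k)$ to $\cA^k$ and receive $(g_t^k,\mu_t^k)$\;
Let $q_t^{k+1}$ be the projection of $q_t^k+g_t^k/(G\sqrt N)$ onto $\cY$\;}
Output $\cD_t=\frac1N\sum_k\mu_t^k$\;
Receive $y_t$ and pass it to every copy\;}
\end{algorithm}

\begin{theorem}\label{thm:forward}
The following hold for every test $h$.
\begin{enumerate}[label=(\alph*)]
\item Given a batch learner, let $\pi_t$ solve the EVI of $g_t$ to error $\eps_t$ and output $\cD_t=\E_{q\sim\pi_t}\mu_t(q)$. Then $\MCerr_T(h)\le\Mov_T(h)+\sum_t\eps_t$.
\item Algorithm~\ref{alg:red} satisfies $\MCerr_T(h)\le\frac1N\sum_k\Mov_T^k(h)+GT/\sqrt N$, where $\Mov^k_T$ is the regret of $\cA^k$.
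\end{enumerate}
In particular, $V_T(\cH)\le M_T(\cH)$.
\end{theorem}

\begin{proof}
Write $y-p=(y-q)+(q-p)$ and use $\|h\|_\infty\le1$. For all $x,q,g,\mu,y$,
\begin{equation}\label{eq:key}
\E_{p\sim\mu}\big[h(x,p)^\top(y-p)\big]\le\Big[\big(h(x,\mu)-g\big)^\top(y-q)+\E_{p\sim\mu}\|p-q\|\Big]+g^\top(y-q).
\end{equation}
The bracket is a summand of \eqref{eq:mov}. For (a), average \eqref{eq:key} over $q\sim\pi_t$. The last term is then at most $\eps_t$, and we sum over $t$. For (b), average over $k$ instead. Fact~\ref{fact:ogd} gives $\frac1N\sum_k(g_t^k)^\top(y_t-q_t^k)\le G/\sqrt N$. The final claim follows from (b) as $N\to\infty$.
\end{proof}

With $g_t=h_t(x_t,\cdot)$ and no moves, part (a) is Theorem~\ref{thm:fp}, with the same running time. In part (b), $\lceil G^2T\rceil$ copies make the last term at most $\sqrt T$.

The next lemma lets us add tests and raise the price of moving. Some care is needed, because a learner with low regret may still move a great deal, as long as its predictions gain enough to pay for it. We say that a class $\cG$ has a \emph{linear learner with regret} $B'\ge0$ if some online algorithm selects tests $w_t$ such that
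\[
\sum_{t=1}^T\big(w(x_t,\mu_t)-w_t(x_t,\mu_t)\big)^\top\ell_t\le B'
\]
for all $w\in\cG$ and all sequences $(x_t,\mu_t,\ell_t)$ with $\|\ell_t\|\le1$. A single test has $B'=0$. The class $\cL$ has $B'=\sqrt T$, by Fact~\ref{fact:ogd} applied to $v\in\cY$.

\begin{lemma}\label{lem:closure}
Suppose a learner guarantees $\Mov_T(h)\le B$ for all $h\in\cH$. Changing only its predictions, we can obtain either of the following.
\begin{enumerate}[label=(\alph*)]
\item For any $\Lambda\ge1$, regret at most $\Lambda B$ on $\cH$ when $c_t$ is replaced by $\Lambda c_t$ in \eqref{eq:mov}.
\item Regret at most $B+B'+2\sqrt T$ on $\cH\cup\cG$, if $\cG$ has a linear learner with regret $B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $h_0\in\cH$ and put $\ell_t=y_t-q_t$. Below, tests are evaluated at $(x_t,\mu_t)$ and $\Mov_T$ refers to the given learner.

For (a), predict $g_t+(\Lambda-1)(g_t-h_0)$. The regret to $h$ at price $\Lambda$ is then exactly $\Mov_T(h)+(\Lambda-1)\Mov_T(h_0)$.

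For (b), let $e_t=w_t-h_0$ and predict $g_t+\theta_te_t$. Here $\theta_t\in[0,1]$ is chosen by gradient ascent on the gains $\theta\mapsto\theta e_t^\top\ell_t$, which has regret at most $2\sqrt T$. The new regret to $h\in\cH$ is $\Mov_T(h)-\sum_t\theta_te_t^\top\ell_t\le B+2\sqrt T$. The new regret to $w\in\cG$ is
\[
\Mov_T(h_0)+\sum_t(w-w_t)^\top\ell_t+\sum_t(1-\theta_t)e_t^\top\ell_t\le B+B'+2\sqrt T.\qedhere
\]
\end{proof}

\subsection{The Necessity of the Learner: Reducing Learning to Multicalibration}

\begin{theorem}\label{thm:converse}
Given a forecaster, define a learner as follows. On input $(x_t,q_t)$, give the forecaster the context $x_t$ with reference $q_t$, and receive $\cD_t$. Output $\mu_t=\cD_t$ and $g_t=-2u((x_t,q_t),\cD_t)$, and pass $y_t$ to the forecaster. Then for every test $h$,
\[
\Mov_T(h)\le\MCerr_T(h)+2\,\MCerr_T(u).
\]
\end{theorem}

\begin{proof}
Splitting $y_t-p$ at $q_t$ gives
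\begin{align*}
\E_{p\sim\cD_t}\big[h(x_t,p)^\top(y_t-p)\big]&\ge h(x_t,\mu_t)^\top(y_t-q_t)-c_t,\\
2\,\E_{p\sim\cD_t}\big[u((x_t,q_t),p)^\top(y_t-p)\big]&=-g_t^\top(y_t-q_t)+2c_t.
\end{align*}
Add the two lines and sum over $t$.
\end{proof}

Hence $M_T(\cH)\le3V_T(\cH\cup\{u\})$. Theorem~\ref{thm:forward} and Lemma~\ref{lem:closure}(b) give $V_T(\cH\cup\{u\})\le M_T(\cH)+2\sqrt T$. This proves Theorem~\ref{thm:summary}.

\begin{remark}
The converse is false without an extra test. Let $\cX$ be infinite and $\cY=[0,1]$, and take the tests $b(x)\mathbf 1\{p\ne1/2\}$ for all $b:\cX\to\{\pm1\}$. The constant forecast $1/2$ has zero error. Against a learner, present distinct contexts with $q_t=1/4$ and independent uniform $y_t\in\{0,1/2\}$, and take $b(x_t)=\sign(y_t-q_t)$. The predictions gain zero in expectation. Mass moved to $1/2$ costs $1/4$, and all other mass earns the comparator $1/4$. So $M_T\ge T/4$.
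\end{remark}

The forecaster in this example is not calibrated at all. Requiring it to pass the affine tests $\cL$ rules out every such example.

\begin{theorem}\label{thm:equiv}
For every class $\cH$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cH\cup\cL$ is multicalibratable.
\item $M_T(\cH)=o(T)$.
\item $\cH\cup\cG$ is multicalibratable for every $\cG$ that has linear learners with regret $o(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:closure}(b) and Theorem~\ref{thm:forward} show that (ii) implies (iii). Taking $\cG=\cL$ shows that (iii) implies (i).

Assume (i). Fix $\lambda\ge1$ and let $\eps=\lambda^{-2}$. For some horizon $m$, there is a forecaster with error at most $\eps m$ on $\cH\cup\cL$. Let $\cN\subset\cY$ be a finite $\eps$-net, and assign each round to a point $v\in\cN$ within $\eps$ of its query. Split the rounds assigned to $v$ into consecutive blocks of $m$ rounds, and run a fresh copy of the forecaster on each block. The learner outputs $\mu_t=\cD_t$ and $g_t=\lambda\,\E_{p\sim\cD_t}[p-v]$.

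Write $s=\|p-v\|$. Since $\lambda s^2-s\ge s-1/\lambda$,
\begin{align*}
\E_{p\sim\cD_t}\big[(h(x_t,p)+\lambda(v-p))^\top(y_t-p)\big]
&\ge\big(h(x_t,\mu_t)-g_t\big)^\top(y_t-v)+\E[\lambda s^2-s]\\
&\ge\big(h(x_t,\mu_t)-g_t\big)^\top(y_t-q_t)+c_t-\frac1\lambda-(2+\lambda)\eps.
\end{align*}
The second line also uses $\|q_t-v\|\le\eps$ and $\|g_t\|\le\lambda$. Over a complete block, the left side sums to at most $(1+\lambda)\eps m$. At most $|\cN|m$ rounds lie in incomplete blocks, and each contributes at most $2+\lambda$ to \eqref{eq:mov}. Therefore
\[
\limsup_T M_T(\cH)/T\le(3+2\lambda)\eps+1/\lambda\le6/\lambda.
\]
Since $\lambda$ was arbitrary, (ii) follows.
\end{proof}

\section{A Characterization of Multicalibratable Classes}\label{sec:dim}

We now treat an arbitrary class with nothing added. Give the set of all tests the topology of pointwise convergence, in which it is compact by Tychonoff's theorem. All closures in this section refer to this topology. Since forecasts have finite support, $\MCerr_t$ is a continuous linear function of the test.

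\begin{definition}[Challenge Dimension]
Let $\gamma>0$. A \emph{$\gamma$-challenge} in a set of tests $K$ consists of a context $x$ and a finitely supported distribution $\nu$ on $K\times\cY$ such that
\[
\E_{(h,y)\sim\nu}\big[h(x,p)^\top(y-p)\big]\ge\gamma\qquad\text{for all }p\in\cY.
\]
Its \emph{center} is the test $\E_\nu h$. Let $K_0$ be the closed convex hull of $\cH$. Let $K_{j+1}\subseteq K_j$ be the closed convex hull of the centers of all $\gamma$-challenges in $K_j$. Define $\dim_\gamma(\cH)\coloneqq\sup\{j:K_j\ne\emptyset\}$.
\end{definition}

If $h$ and $y$ are independent under $\nu$, then $p=\E y$ makes the expectation zero. A challenge must therefore split its center into different tests that are correlated with the outcome. The dimension counts how many times such splits can be nested.

\begin{theorem}\label{thm:dim}
For every class $\cH$ and every $\gamma>0$:
\begin{enumerate}[label=(\alph*)]
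\item $V_T(\cH)\ge\gamma T$ for all $T\le\dim_\gamma(\cH)$;
\item $V_T(\cH)\le\gamma T+2\dim_\gamma(\cH)$ for all $T$.
\end{enumerate}
Consequently, $\cH$ is multicalibratable if and only if $\dim_\gamma(\cH)<\infty$ for all $\gamma>0$.
\end{theorem}

\subsection{A Regularizer from the Dimension}

Suppose $n=\dim_\gamma(\cH)$ is finite. With distances measured in $\|\cdot\|_\infty$, define
\[
Q(h)\coloneqq\sum_{j=1}^n\dist(h,K_j)\in[0,2n].
\]
Nearest points exist, because $K_j$ is compact and the norm is lower semicontinuous. The set $\{h:\dist(h,K_j)\le r\}$ is thus the sum of $K_j$ and a closed norm ball, both of which are compact and convex. So each distance, and hence $Q$, is lower semicontinuous. The distance to a convex set is convex, so $Q$ is convex as well.

\begin{lemma}\label{lem:gap}
For every context $x$ and every finitely supported distribution $\nu$ on $K_0\times\cY$,
\[
\inf_{p\in\cY}\E_\nu\big[h(x,p)^\top(y-p)\big]\le\gamma+\E_\nu Q(h)-Q(\E_\nu h).
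\]
\end{lemma}

\begin{proof}
Write the left side as $\gamma+\eta$. If $\eta\le0$, the claim follows from Jensen's inequality, so let $\eta>0$. For $0\le j\le n$, put
\[
a_j=\E_\nu\dist(h,K_j),\qquad b_j=\dist(\E_\nu h,K_j).
\]
Then $a_0=0$ and $b_j\le a_j$.

Suppose $a_j\le\eta$. Replace each $h$ in the support of $\nu$ by a nearest point of $K_j$. For every $p$, this changes $\E_\nu[h(x,p)^\top(y-p)]$ by at most $a_j$. The result is a $\gamma$-challenge in $K_j$ whose center is within $a_j$ of $\E_\nu h$. That center lies in $K_{j+1}$, so $j<n$ and $b_{j+1}\le a_j$.

It follows that there is a first index $J\in\{1,\dots,n\}$ with $a_J>\eta$, and that $b_j\le a_{j-1}$ for $1\le j\le J$. Hence
\[
\E_\nu Q(h)-Q(\E_\nu h)=\sum_{j=1}^n(a_j-b_j)\ge\sum_{j=1}^J(a_j-a_{j-1})=a_J>\eta.\qedhere
\]
\end{proof}

\subsection{Forecasting via Regularized EVIs}

\begin{fact}[\cite{Fan53}]\label{fact:fan}
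Let $\Omega$ be a compact Hausdorff space and $C$ a convex set. Let $f:\Omega\times C\to\R$ be upper semicontinuous in its first argument and affine in its second. Suppose that for all $\omega,\omega'\in\Omega$ and $\tau\in[0,1]$, some $\omega''\in\Omega$ satisfies $f(\omega'',\cdot)\ge\tau f(\omega,\cdot)+(1-\tau)f(\omega',\cdot)$. Then $\inf_C\max_\Omega f=\max_\Omega\inf_Cf$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Write $S_t=\MCerr_t$, with $S_0=0$, and fix $\eps>0$.

\emph{Lower bound.} In round $t$, let $j=T-t+1$. A continuous linear function has the same supremum on a set as on its closed convex hull. So there is a $\gamma$-challenge $(x,\nu)$ in $K_{j-1}$ with $S_{t-1}(\E_\nu h)\ge\max_{K_j}S_{t-1}-\eps$. Nature plays $x_t=x$. Whatever $\cD_t$ is,
\[
\E_{(h,y)\sim\nu}\Big[S_{t-1}(h)+\E_{p\sim\cD_t}\big[h(x,p)^\top(y-p)\big]\Big]\ge\max_{K_j}S_{t-1}+\gamma-\eps.
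\]
Some pair $(h,y)$ in the support attains at least this average, and Nature plays $y_t=y$. Then $\max_{K_{j-1}}S_t\ge\max_{K_j}S_{t-1}+\gamma-\eps$. After $T$ rounds, $\sup_\cH S_T=\max_{K_0}S_T\ge(\gamma-\eps)T$.

\emph{Upper bound.} Assume $n=\dim_\gamma(\cH)<\infty$ and let $\Psi_t=\max_{K_0}(S_t-Q)$. The forecaster outputs a solution $\cD_t$ of the \emph{regularized EVI}
\begin{equation}\label{eq:revi}
\E_{p\sim\cD_t}\big[h(x_t,p)^\top(y-p)\big]\le\gamma+2\eps+\big[\Psi_{t-1}-S_{t-1}(h)+Q(h)\big]\qquad\forall h\in K_0,\ y\in\cY.
\end{equation}
The bracket vanishes at the regularized leader, where \eqref{eq:revi} is an ordinary EVI. Every other test is allowed a slack equal to its distance behind the leader in the regularized objective. Rearranging \eqref{eq:revi} at $y=y_t$ gives $\Psi_t\le\Psi_{t-1}+\gamma+2\eps$. Since $\Psi_0\le0$, we obtain $S_T(h)\le\Psi_T+Q(h)\le(\gamma+2\eps)T+2n$.

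It remains to show that \eqref{eq:revi} has a solution. Let $\cN\subset\cY$ be a finite $\eps$-net and let $\Omega=\Delta(\cN)\times K_0^{\cN}$. For $\omega=(\lambda,(h_y)_{y\in\cN})$ and $\cD\in\Delta(\cY)$, set
\[
f(\omega,\cD)=\sum_{y\in\cN}\lambda_y\Big(S_{t-1}(h_y)-Q(h_y)+\E_{p\sim\cD}\big[h_y(x_t,p)^\top(y-p)\big]\Big).
\]
Each parenthesis is a bounded, concave, upper semicontinuous function of $h_y$. So $f$ is upper semicontinuous in $\omega$. Given $\omega,\omega'$ and $\tau$, put $\lambda''=\tau\lambda+(1-\tau)\lambda'$ and choose $h_y''\in K_0$ with $\lambda_y''h_y''=\tau\lambda_yh_y+(1-\tau)\lambda_y'h_y'$. By concavity, this $\omega''$ meets the last hypothesis of Fact~\ref{fact:fan}.

Each $\omega$ defines a distribution $\nu$ that gives mass $\lambda_y$ to $(h_y,y)$. By Lemma~\ref{lem:gap},
\[
\inf_\cD f(\omega,\cD)\le S_{t-1}(\E_\nu h)-Q(\E_\nu h)+\gamma\le\Psi_{t-1}+\gamma.
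\]
Fact~\ref{fact:fan} now yields $\cD_t$ with $\max_\omega f(\omega,\cD_t)\le\Psi_{t-1}+\gamma+\eps$. Take $\lambda$ to be a point mass. Passing from $y\in\cN$ to $y\in\cY$ costs at most another $\eps$, which gives \eqref{eq:revi}. Letting $\eps\to0$ proves both parts.
\end{proof}

\section{Algorithmic Implications for Discontinuous Tests}\label{sec:app}

We now construct learners with movable queries, using the following notions from \cite{RST15}. A tree $z$ of depth $n$ assigns to each path $\sigma\in\{\pm1\}^n$ values $z_i(\sigma)$ that depend only on $\sigma_1,\dots,\sigma_{i-1}$. For a real-valued class $\cF$, the sequential fat-shattering dimension $\fat_\alpha(\cF)$ is the largest depth of an input tree $x$ and a real-valued tree $w$ such that every path $\sigma$ has some $f_\sigma\in\cF$ with
\[
\sigma_i\big(f_\sigma(x_i(\sigma))-w_i(\sigma)\big)\ge\alpha/2\qquad\text{for all }i.
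\]
An $\alpha$-cover of $\cF$ on an input tree is a set of real-valued trees such that, for every $f$ and every path, one of them is within $\alpha$ of $f$ along that path. Let $N(\alpha,\cF,T)$ be the smallest size of such a cover, in the worst case over input trees of depth $T$.

\begin{fact}[\cite{RST15}]\label{fact:rst}
Let $\cF$ be a class of $[-1,1]$-valued functions. For $\alpha\in(0,1]$, we have $N(\alpha,\cF,T)\le(2eT/\alpha)^{\fat_\alpha(\cF)}$. For predictions in $[-1,1]$ and linear losses with slopes in $[-1,1]$, the minimax regret to $\cF$ is at most
\[
\inf_{0<\beta_0\le1}\Big\{8\beta_0T+24\sqrt T\int_{\beta_0}^1\sqrt{\log N(\beta,\cF,T)}\,d\beta\Big\}.
\]
\end{fact}

Since the losses are linear, a randomized prediction can be replaced by its mean. The regret is $o(T)$ whenever $\fat_\alpha(\cF)$ is finite for all $\alpha>0$.

\subsection{When Ordinary Learners Suffice}

\paragraph{Lipschitz tests.}
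If every $h(x,\cdot)$ is $L$-Lipschitz, then $\|h(x_t,q_t)-h(x_t,\mu_t)\|\le Lc_t$. Lemma~\ref{lem:closure}(a) and Theorem~\ref{thm:converse} give
\[
R_T(\cH)\le\max\{1,L\}\,M_T(\cH)\le3\max\{1,L\}\,V_T(\cH\cup\{u\}).
\]
So for these classes ordinary regret is already the right quantity.

\paragraph{Piecewise Lipschitz tests.}
Assume that $\cY$ contains a ball of radius $\rho>0$ and that tests are measurable in $p$. Let $U$ be uniform on $\cY$. For $\delta\in(0,1/2]$, define
\[
q^\delta\coloneqq(1-\delta)q+\delta U,\qquad h^\delta(x,q)\coloneqq\E\,h(x,q^\delta),\qquad\cH^\delta\coloneqq\{h^\delta:h\in\cH\}.
\]
Let $\osc_rh(x,z)$ be the supremum of $\|h(x,p)-h(x,p')\|$ over $p,p'\in\cY$ at distance less than $r$ from $z$. It is lower semicontinuous in $z$, and hence measurable. Set
\[
\omega(\delta,r)\coloneqq\sup_{h\in\cH,\,x,\,q}\E\,\osc_rh(x,q^\delta).
\]
We call $\cH$ \emph{tame} if $\omega(\delta,r)\to0$ as $r\to0$, for every $\delta$.

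\begin{theorem}\label{thm:smooth}
If $\cH$ is tame, then for all $\delta\in(0,1/2]$ and $r\in(0,1]$,
\[
M_T(\cH)\le R_T(\cH^\delta)+\delta T,\qquad\qquad R_T(\cH^\delta)\le\frac8r\,M_T(\cH)+2\omega(\delta,r)T.
\]
\end{theorem}

\begin{proof}
Let $\hat U\in\cY$ be a measurable function of $U$ with finitely many values and $\|\hat U-U\|<r/2$. Put $\hat q_t=(1-\delta)q_t+\delta\hat U$.

For the first bound, use the predictions of an ordinary learner for $\cH^\delta$, and let $\mu_t$ be the law of $\hat q_t$. Then $c_t\le\delta$ and $\|h(x_t,\mu_t)-h^\delta(x_t,q_t)\|\le\omega(\delta,r)$. So $M_T(\cH)\le R_T(\cH^\delta)+\delta T+\omega(\delta,r)T$. Now let $r\to0$.

For the second bound, take a learner for $\cH$ with regret $B$, and raise its price to $\Lambda=4/r$ by Lemma~\ref{lem:closure}(a). Fix $U$, and run this learner on the queries $\hat q_t$ and the outcomes $(1-\delta)y_t+\delta\hat U$. Its gain vector is $(1-\delta)(y_t-q_t)$. By Markov's inequality, $\mu_t$ puts mass at most $2c_t/r$ at distance $r/2$ or more from $\hat q_t$. Hence
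\[
\|h(x_t,\mu_t)-h(x_t,q_t^\delta)\|\le\osc_rh(x_t,q_t^\delta)+\Lambda c_t,
\]
and therefore
\[
(1-\delta)\sum_t\big(h(x_t,q_t^\delta)-g_t\big)^\top(y_t-q_t)\le\Lambda B+\sum_t\osc_rh(x_t,q_t^\delta).
\]
Take expectations over $U$. The ordinary learner that predicts the finite average $\E_Ug_t$ has regret at most $2\Lambda B+2\omega(\delta,r)T$ on $\cH^\delta$.
\end{proof}

The loss in this theorem is polynomial, also in $d$, for a broad family of tests. The family includes functions of a best response to the forecast among $k$ actions with linear payoffs, when ties are broken in a fixed order.

\begin{corollary}\label{cor:pieces}
Suppose each $h(x,\cdot)$ is $L$-Lipschitz on every cell of a partition of $\cY$ into at most $k$ convex sets, which may depend on $h$ and $x$. Then $\cH$ is tame, and with $C=2L+2kd/\rho$,
\[
M_T(\cH)\le\inf_\delta\big\{R_T(\cH^\delta)+\delta T\big\}\le11\,T\,\big(C\,M_T(\cH)/T\big)^{1/3}.
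\]
\end{corollary}

\begin{proof}
The point $q^\delta$ is uniform on a convex body $W$ containing a ball of radius $\delta\rho$. So the surface area of $W$ is at most $d\vol(W)/(\delta\rho)$. For a cell $P$, the points of $P\cap W$ within $r$ of its boundary have volume at most $r$ times its surface area, and that area is at most the area of $W$. Outside these $k$ sets the oscillation is at most $2Lr$, and it never exceeds $2$. Thus $\omega(\delta,r)\le Cr/\delta$.

Apply Theorem~\ref{thm:smooth} with $\delta=(CM_T(\cH)/T)^{1/3}$ and $r=\delta^2/C$. If this $\delta$ exceeds $1/2$, the bound follows from $R_T\le T$. If $M_T(\cH)=0$, keep $r=\delta^2/C$ and let $\delta\to0$.
\end{proof}

We record one more property of $W$. Place the center of its inscribed ball at the origin. If $\tau=\|v\|/(\delta\rho)\le1$, then $(1-\tau)W\subseteq W\cap(W+v)$. Consequently,
\begin{equation}\label{eq:tv}
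\text{the laws of $q^\delta$ and $q^\delta+v$ have total variation distance at most }d\|v\|/(\delta\rho).
\end{equation}
For tame classes, this reduces our characterization to a classical dimension.

\begin{corollary}
Let $\cH$ be tame. Then $\cH\cup\cL$ is multicalibratable if and only if, for every $\delta$, every interior point $q$ of $\cY$ and every coordinate $i$, the class $\{x\mapsto h_i^\delta(x,q):h\in\cH\}$ has finite sequential fat-shattering dimension at every scale.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:equiv} and~\ref{thm:smooth}, the first condition holds exactly when $R_T(\cH^\delta)=o(T)$ for all $\delta$. Suppose one of the scalar classes $\alpha$-shatters trees of every depth. Choose $s>0$ with $q\pm se_i\in\cY$, where $e_i$ is the $i$th basis vector. Nature follows a uniformly random path $\sigma$, with $q_t=q$ and $y_t=q+s\sigma_te_i$. The expected regret is at least $s\alpha T/2$.

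Conversely, suppose all the dimensions are finite. By \eqref{eq:tv}, every $h^\delta(x,\cdot)$ is $2d/(\delta\rho)$-Lipschitz. Round the queries to a finite $\eps$-net of interior points. For each net point and coordinate, run a learner from Fact~\ref{fact:rst}, giving it zero loss in rounds assigned to other points. The regret is at most $o(T)+2d\eps T/(\delta\rho)$, and $\eps$ is arbitrary.
\end{proof}

\subsection{When Moves Must Depend on the History}

One might hope that every class can be handled by some fixed smoothing, followed by an ordinary learner. This is false, even if the smoothing is tailored to the class, the context and the horizon.

\begin{proposition}
There is a class $\cH$ with $\cY=[0,1]$ and $M_T(\cH)=O(T^{3/4})$, such that every learner whose move $\mu_t$ is a function of $(x_t,q_t)$ and $T$ alone has worst-case regret at least $T/4$.
\end{proposition}

\begin{proof}
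Let $\cX$ be the set of edges of the complete graph on $\mathbb N$. Let $e(x,p)$ be the smaller endpoint of $x$ if $p$ is rational, and the larger endpoint otherwise. The tests are
\[
h_{k,b}(x,p)=b(x)\,\mathbf 1\{e(x,p)=k\},\qquad k\in\mathbb N,\quad b:\cX\to\{\pm1\}.
\]

For the upper bound we orient edges greedily, in the spirit of \cite{AANRSW98}. When an edge first appears, assign it to an endpoint with the fewest edges assigned so far. In every round, move the query by at most $1/T$ to a point $p$ for which $e(x_t,p)$ is the assigned endpoint.

Suppose vertex $k$ ends with $m$ edges. When it received its $j$th edge, the other endpoint already had at least $j-1$. These other endpoints are distinct, so $T\ge m+\sum_{j\le m}(j-1)\ge m^2/2$. Thus $h_{k,b}(x_t,\mu_t)=\theta(x_t)$ for all $t$, where $\theta$ equals $b$ on the edges assigned to $k$ and zero elsewhere, and $\|\theta\|_2\le(2T)^{1/4}$. Run gradient ascent on the ball of this radius in $\ell_2(\cX)$, starting at zero, and predict $g_t=\theta_t(x_t)$. By Fact~\ref{fact:ogd}, $\Mov_T(h_{k,b})\le(2T)^{1/4}\sqrt T+1$.

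For the lower bound, fix the query $1/2$. Under the fixed move for an edge $x$, some endpoint equals $e(x,p)$ with probability at least $1/2$; assign $x$ to it. There are $T(2T+1)$ edges on $2T+1$ vertices, so some vertex $k$ is assigned at least $T$ of them. Present $T$ such edges with independent uniform $y_t\in\{0,1\}$, and take $b(x_t)=\sign(y_t-1/2)$. The test $h_{k,b}$ gains at least $1/4$ per round, and the learner's predictions gain zero in expectation.
\end{proof}

\subsection{Optimal Rates against Model-Based Bettors}

Let $\cY=[0,1]$ and let $\cF$ be any nonempty class of models $f:\cX\to[1/4,3/4]$. A bettor with model $f$ and offset $a$ buys one unit at price $p$ when $f(x)+a>p$, and sells one unit when $f(x)+a<p$. Its expected total profit is the multicalibration error of the corresponding test in
\[
\cH_\cF\coloneqq\big\{(x,p)\mapsto\sign(f(x)+a-p):\ f\in\cF,\ a\in[-1,1]\big\}.
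\]

Theorem~\ref{thm:fp} gives no sublinear bound for this class, because $R_T(\cH_\cF)\ge T/4$. To see this, fix $x$ and $f$ and bisect $[1/4,3/4]$. Nature lets $q_t$ be the midpoint of the current interval, sets $y_t=q_t\pm1/4$ at random, and keeps the half on the side of $y_t$. A threshold inside the final interval gains $1/4$ in every round, while the learner gains zero in expectation. A fixed grid of forecasts does not in general restore learnability: if some $f$ takes all values in an interval, Nature can bisect through the context instead.

Define
\[
n_\alpha\coloneqq\min\{\fat_\alpha(\cF),T\},\qquad
E_T(\cF)\coloneqq\sup_{\alpha>0}\ \min\Big\{\sqrt{n_\alpha T},\ \alpha^{1/2}n_\alpha^{1/4}T^{3/4}\Big\}.
\]

\begin{theorem}\label{thm:bettors}
There is a universal constant $C$ such that, for every $\cF$ and $T$,
\[
\tfrac1{256}\,E_T(\cF)\le V_T(\cH_\cF)\le M_T(\cH_\cF)\le C\big(E_T(\cF)+\sqrt T\big)\log^{3/2}(eT).
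\]
\end{theorem}

If $\cF$ contains two distinct models, then $E_T(\cF)\ge\sqrt T$ for large $T$, so the bounds match up to the logarithmic factor.

\begin{proof}
Let $\clip$ denote projection onto $[-1,1]$.

\emph{Upper bound.} Put $E=E_T(\cF)+\sqrt T$ and $\delta=E/T$. Since $M_T\le T$, we may assume $\delta\le1/2$. The class is tame by Corollary~\ref{cor:pieces}, and its smoothed tests are
\[
h^\delta(x,q)=\clip\Big(\tfrac2\delta\big(f(x)+a-(1-\delta)q\big)-1\Big).
\]
Fix $\beta\in[1/T,1]$ and let $\alpha=\beta\delta/4\ge T^{-3/2}/4$. An $\alpha$-cover of $\cF$ and an $\alpha$-net of the offsets together give a $\beta$-cover of $\cH_\cF^\delta$. Fact~\ref{fact:rst} bounds the size of the first cover. Its exponent may be replaced by $n_\alpha$, since the trees that are constant on each level, with values in an $\alpha$-net, also form a cover. Therefore
\[
\log N(\beta,\cH_\cF^\delta,T)=O\big((n_\alpha+1)\log(eT)\big).
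\]
By the definition of $E_T$, either $\sqrt{n_\alpha T}\le E$ or $\sqrt{n_\alpha T}\le E^2/(\alpha T)=4E/\beta$. In both cases $\sqrt{(n_\alpha+1)T}\le5E/\beta$. Fact~\ref{fact:rst} with $\beta_0=1/T$ gives $R_T(\cH_\cF^\delta)=O(E\log^{3/2}(eT))$. Theorem~\ref{thm:smooth} adds $\delta T=E$, and Theorem~\ref{thm:forward} gives the middle inequality.

\emph{Lower bound: the adversary.} Fix $\alpha$ with $n=n_\alpha\ge1$. Take an $\alpha$-shattered tree of depth $n$, with functions $f_\sigma$. Set
\[
\beta=\sqrt{n/T},\qquad\zeta=\tfrac18\min\{\alpha,\beta\},\qquad s=\sqrt{\zeta\beta/8},\qquad m=\lfloor T/n\rfloor,\qquad b=1/\lceil2/\beta\rceil.
\]
Then $\zeta\le s\le1/8$, $nm\ge T/2$, $b\ge\beta/3$ and $mb^2\le1/4$.

Nature plays $n$ blocks of $m$ rounds, and reveals the sign $\sigma_i$ gradually during block $i$. In that block it draws fresh uniform signs $\xi_1,\dots,\xi_m$ and forms the stopped walk
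\[
Z_0=0,\qquad Z_j=Z_{j-1}+b\,\xi_j\,\mathbf 1\{|Z_{j-1}|<1\}.
\]
The walk stays in $[-1,1]$ because $1/b$ is an integer. At the end of the block, Nature draws $\sigma_i\in\{\pm1\}$ with mean $Z_m$. Different blocks use independent randomness. We bound the expected error of the random test $h(x,p)=\sign(f_\sigma(x)+a-p)$, where $a$ is independent and uniform on $[-s,s]$.

Throughout block $i$, the context $x$ is the node of the tree reached by $\sigma_1,\dots,\sigma_{i-1}$. Let $w$ be the witness value at that node, and define
\[
h_\pm(p)=\E\big[h(x,p)\mid\sigma_1,\dots,\sigma_{i-1},\ \sigma_i=\pm1\big].
\]
Averaging over $a$ turns $h(x,p)$ into $\clip((f_\sigma(x)-p)/s)$. So $h_+$ and $h_-$ are nonincreasing and $(1/s)$-Lipschitz, equal $1$ at $p=1/8$, and equal $-1$ at $p=7/8$. By shattering,
\begin{equation}\label{eq:sep}
h_+(p)\ge\clip\Big(\frac{w+\zeta-p}s\Big)\ge\clip\Big(\frac{w-\zeta-p}s\Big)\ge h_-(p).
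\end{equation}
Condition on all signs drawn before round $j$ of the block. The conditional mean of $h(x,p)$ is
\[
\bar h(p)=\tfrac{1+Z_{j-1}}2\,h_+(p)+\tfrac{1-Z_{j-1}}2\,h_-(p).
\]
Nature picks a zero $q\in[1/8,7/8]$ of $\bar h$ and plays $y=q+\xi_j/8\in[0,1]$.

\emph{Lower bound: the gain in one round.} For every $p$, the conditional expectation of $h(x,p)(y-p)$ equals
\begin{equation}\label{eq:gain}
\bar h(p)(q-p)+\frac b{16}\big(h_+(p)-h_-(p)\big)\mathbf 1\{|Z_{j-1}|<1\}.
\end{equation}
Both terms are nonnegative. We claim that their sum is at least $s/12$ when $|Z_{j-1}|<1$.

If $|\bar h(p)|\ge1/2$, then $|q-p|\ge s/2$, and the first term is at least $s/4$. Now suppose $|\bar h(p)|<1/2$. We use \eqref{eq:sep} in three cases.
\begin{itemize}
\item If $|p-w|\le s$, then $h_+(p)-h_-(p)\ge\zeta/s$, since $\zeta\le s$.
\item If $p>w+s$, then $h_-(p)=-1$ and $h_+(p)\ge\bar h(p)>-1/2$.
\item If $p<w-s$, then $h_+(p)=1$ and $h_-(p)\le\bar h(p)<1/2$.
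\end{itemize}
In each case $h_+(p)-h_-(p)\ge\zeta/(2s)$. The second term of \eqref{eq:gain} is then at least $\beta\zeta/(96s)=s/12$, which proves the claim.

\emph{Lower bound: summing.} The forecast is determined by the earlier signs, so we may average \eqref{eq:gain} over $p\sim\cD_t$. Also, $\Pr[|Z_{j-1}|=1]\le\E Z_{j-1}^2\le mb^2\le1/4$. In the last $T-nm$ rounds, Nature plays any context $x$, and as the outcome a zero of the conditional mean of $h(x,\cdot)$. By monotonicity, these rounds have nonnegative expected gain. Altogether,
\[
\E\,\MCerr_T(h)\ge\frac T2\cdot\frac34\cdot\frac s{12}=\frac1{256}\min\Big\{\sqrt{nT},\ \alpha^{1/2}n^{1/4}T^{3/4}\Big\}.
\]
Taking the supremum over $\alpha$ completes the proof.
\end{proof}

\begin{corollary}
Suppose $\fat_\alpha(\cF)=\Theta(\alpha^{-\kappa})$ as $\alpha\to0$, with $\kappa>0$. Then
\[
V_T(\cH_\cF)=\begin{cases}\widetilde\Theta\big(T^{(\kappa+1)/(\kappa+2)}\big)&\text{if }\kappa\le2,\\[2pt]\widetilde\Theta\big(T^{1-1/(2\kappa)}\big)&\text{if }\kappa\ge2.\end{cases}
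\]
\end{corollary}

\begin{proof}
Up to constants, scales below $T^{-1/\kappa}$ do not increase the supremum in $E_T$. Above that scale, the two terms are of order $\alpha^{-\kappa/2}T^{1/2}$ and $\alpha^{1/2-\kappa/4}T^{3/4}$. For $\kappa\le2$, the first decreases in $\alpha$, the second does not decrease, and they meet at $\alpha=T^{-1/(\kappa+2)}$. For $\kappa\ge2$, neither increases, so we take $\alpha=T^{-1/\kappa}$.
\end{proof}

For example, the models $\frac12+\frac14\langle\theta,x\rangle$, with $\theta$ and $x$ in the unit ball of an infinite-dimensional Hilbert space, have $\kappa=2$. Their minimax error is $\widetilde\Theta(T^{3/4})$.

Finally, parametric models admit $\widetilde O(\sqrt T)$ error for outcomes of any dimension.

\begin{corollary}
Let $\cY\subset\R^d$ contain a ball of radius $\rho$, and let $\cZ$ be a finite subset of the unit ball of $\R^d$. Let $z(v)$ maximize $z^\top v$ over $\cZ$, with ties broken in a fixed order. Suppose that a class $\cF$ of maps $\cX\to\R^d$ has a sup-norm $\alpha$-cover of size $(3/\alpha)^m$ for every $\alpha\le1$, where $m\ge1$. Then for $T\ge2$, the class $\cH$ of tests $z(f(x)-p)$, $f\in\cF$, satisfies
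\[
V_T(\cH)\le M_T(\cH)=O\Big(\sqrt{mT\log(dT/\rho)}\Big).
\]
\end{corollary}

\begin{proof}
Each test is constant on at most $|\cZ|$ convex cells, so $\cH$ is tame. Take $\delta=1/T$ and $\alpha=\rho/(dT^2)$. By \eqref{eq:tv}, changing $f$ by at most $\alpha$ changes the smoothed test by at most $2d\alpha/(\delta\rho)=2/T$. Hedge over the cover therefore gives $R_T(\cH^\delta)\le\sqrt{2mT\log(3/\alpha)}+2$. Now apply Theorems~\ref{thm:smooth} and~\ref{thm:forward}.
\end{proof}

\end{document}
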